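# On the Memory Cost of Scalable Inference with Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The online bootstrap of Fang, Xu and Yang (2017) runs $B$ randomly weighted copies of stochastic gradient descent (SGD) to approximate the joint law of the averaged estimator in Kolmogorov distance. Its theory takes $B$ to be infinite, while its scalability requires $B$ to be small. In this paper, we show that any procedure that approximates this law within $\varepsilon$ in dimension $p$ must retain at least a constant multiple of
$$\frac{p\log^3p}{\varepsilon^2\log(\varepsilon^{-1}\log p)}$$
bits, for $p^{-c}\le\varepsilon\le c$ and large $p$. This holds for every sample size, even with a quadratic loss and known marginal variances. It improves the bound $p\log p/\varepsilon^2$ implied by earlier work, and it is sharp apart from the logarithm in the denominator. For procedures based on reweighting, the smallest possible $B$ has exact order $\log^3p/\varepsilon^2$. The original weights attain this order when the copies are used to fit a Gaussian law, whereas their empirical distribution needs at least order $p/\varepsilon^2$ copies.

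**Keywords:** Bootstrap, Gaussian comparison, Kolmogorov distance, Memory lower bounds, Metric entropy, Simultaneous inference, Stochastic gradient descent

## 1 Introduction

When a data stream is too large to store, all later inference has to be drawn from what was kept in memory. Averaged SGD suits this situation, because it keeps $O(p)$ numbers for a $p$-dimensional parameter and is asymptotically normal (Polyak and Juditsky, 1992). Its limiting covariance matrix, however, has order $p^2$ entries. Describing the uncertainty of the estimate may therefore cost much more than computing it.

Fang, Xu and Yang (2017) proposed to update $B$ randomly weighted copies of SGD alongside the original run. Their main theorems state that the conditional law of a copy approximates the sampling law in multivariate Kolmogorov distance. Rates in the sample size have since been obtained; see, for example, Sheshukova et al. (2025) and Butyrin et al. (2026). These rates describe infinitely many copies. Unlike offline bootstrap replicates, online copies must all be held at once, so each adds to the memory. Very few suffice for a single confidence interval (Lam and Wang, 2023). The cost of the joint guarantee is a separate question.

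The closest lower bound that we know is due to Alon and Klartag (2017); see also Larsen and Nelson (2017). It says that order $p\log p/\varepsilon^2$ bits are needed to store all correlations within $\varepsilon$. It applies here because bivariate orthant probabilities determine correlations. In the other direction, Lopes and Masini (2026) and the preprint *Intrinsic Geometry* (2026) prove Gaussian comparison inequalities for arbitrary covariance matrices. The latter, combined with the compression theorem of Indyk and Wagner (2022), leads to a description with $O(p\log^3p/\varepsilon^2)$ bits. The factor $\log^3p$ is also sharp in the high-dimensional central limit theorem (Chernozhukov et al., 2026), but the obstruction there is skewness, which has no bearing on storing a Gaussian law.

In this paper, we prove that the correct exponent of $\log p$ for memory is three. The difficulty is that the Kolmogorov distance is insensitive to most small changes of a correlation matrix. A change of size $\varepsilon/\log p$ can become visible when many correlations move together, but such coordinated changes would seem to carry little information. We construct a family that carries almost all the information available at this precision, and in which any two sufficiently different members exhibit a coordinated change on some set of coordinates.

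The remainder of the article is arranged as follows. Section 2 describes the resampling procedure and the memory model. Section 3 gives the construction, the lower bounds and the corresponding upper bounds. Section 4 discusses what remains open. All proofs are in the Appendix.

## 2 The resampling procedure and its memory

Let $\theta_0\in\mathbb R^p$ minimize $\mathbb E\,l(\theta;Z)$, and let $Z_1,Z_2,\dots$ be i.i.d. copies of $Z$. With learning rate $\gamma_n=\gamma n^{-\alpha}$, where $\gamma>0$ and $\alpha\in(1/2,1)$, the SGD iterates and their perturbed copies start from a common point and follow
$$\widehat\theta_n=\widehat\theta_{n-1}-\gamma_n\nabla l(\widehat\theta_{n-1};Z_n),\qquad
\widehat\theta^{*,b}_n=\widehat\theta^{*,b}_{n-1}-\gamma_nW_{n,b}\nabla l(\widehat\theta^{*,b}_{n-1};Z_n),\tag{1}$$
for $b=1,\dots,B$. In the original procedure, the weights are i.i.d., non-negative and independent of the data, with mean and variance one. Write $\overline\theta_n$ and $\overline\theta_n^{*,b}$ for the running averages, and put
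$$T_n=\sqrt n(\overline\theta_n-\theta_0),\qquad U_{n,b}=\sqrt n(\overline\theta^{*,b}_n-\overline\theta_n).$$
The *stored state* consists of the current iterates and their averages, that is, $2B+2$ vectors.

The law of $T_n$ can be estimated by the empirical distribution of the $U_{n,b}$, as Fang, Xu and Yang propose. It can also be estimated by a Gaussian law with their sample covariance. These estimates are
$$\widehat P^{\rm emp}_n=\frac1B\sum_{b}\delta_{U_{n,b}},\qquad 
\widehat P_n^{\rm G}=\mathcal N\Big(0,\frac1B\sum_bU_{n,b}U_{n,b}^{\mathsf T}\Big).$$
The second needs no $p\times p$ matrix, since it is the law of $B^{-1/2}\sum_b\zeta_bU_{n,b}$ for independent standard normal $\zeta_b$.

Let $\Delta_K(P,Q)=\sup_{t\in\mathbb R^p}|P(x\le t)-Q(x\le t)|$ be the Kolmogorov distance. Our lower bounds hold for the smaller distance
$$\Delta_{\max}(P,Q)=\sup_{I,t}|F_P(I,t)-F_Q(I,t)|,\qquad F_P(I,t)=P\Big(\max_{j\in I}x_j\le t\Big),$$
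where $I$ is a nonempty set of coordinates and $t\in\mathbb R$. These are the probabilities used in step-down multiple testing (Romano and Wolf, 2005).

An *$M$-bit procedure* maps the data to a string of $M$ bits, and then maps that string to a function $\widehat F(I,t)$. Both maps may use unlimited computation, and shared randomness that is independent of the model and the data. The first map may even know the true model. The *error* of the procedure is
$$\sup_{I,t}\Big|\widehat F(I,t)-\mathbb P\Big(\max_{j\in I}T_{n,j}\le t\Big)\Big|.\tag{2}$$
Every online algorithm that answers from $M$ bits of memory is such a procedure.

## 3 Theoretical Results

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. The lower bounds use the location model
$$l(\theta;z)=\tfrac12\|\theta-z\|_2^2,\qquad Z\sim\mathcal N(0,\Sigma),\qquad\widehat\theta_0=0.\tag{3}$$
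It belongs to Model Setting 1 of Fang, Xu and Yang (2017), with identity Hessian. The recursion is linear with scalar coefficients, so $T_n\sim\mathcal N(0,v_n\Sigma)$, where $v_n>0$ does not depend on $\Sigma$. Both distances above are unchanged by this common scale factor.

### 3.1 A family of hard models

Fix a sufficiently small absolute constant $c_*>0$, and then a sufficiently large $p_0$. Suppose that
$$p\ge p_0,\qquad p^{-c_*}\le\varepsilon\le c_*.\tag{4}$$
Let $c_0\in(0,1]$ be the constant in Sudakov's inequality, Proposition 1(ii) of the Appendix. Put $\ell=\log p$ and $\ell_2=\log(\ell/\varepsilon)$, and define
$$d=\Big\lfloor\frac{\ell}{112\,\ell_2}\Big\rfloor,\quad a=\frac{100}{c_0}\sqrt{\frac d\ell},\quad\lambda=\frac{c_0^2\sqrt\ell}{400},\quad\kappa=240\varepsilon,\quad k=\Big\lfloor\Big(\frac{a\lambda^2}{8\kappa}\Big)^2\Big\rfloor,$$
$$r=k^2,\qquad q=kr+1,\qquad R=\lceil p^{1/4}\rceil,\qquad N=\Big\lfloor\frac p{q^dR}\Big\rfloor,\qquad\mu=Rr^{-d}.$$
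The main orders of magnitude are $d\asymp\ell/\ell_2$ and $k\asymp d\ell/\varepsilon^2$.

A *word* is an element $x\in\mathbb Z_q^d$. Let $\rho(x,y)$ be the fraction of positions at which two words differ, and call them *opposite* if $\rho(x,y)=1$. Partition $\mathbb Z_q\setminus\{0\}$ into sets $A_1,\dots,A_k$ of size $r$. A *label* is an array $h=(h_{lj})_{l\le d,\,j\le k}$ of *symbols* $h_{lj}\in A_j$. With $(e_{l,z})_{l\le d,\,z\in\mathbb Z_q}$ an orthonormal basis of $\mathbb R^{dq}$, set
$$\beta(x)=\frac1{\sqrt d}\sum_le_{l,x_l},\qquad f(x,h)=\frac1{\sqrt{dk}}\sum_{l,j}e_{l,\,x_l+h_{lj}}.$$
These are orthogonal unit vectors. The idea of storing information in normalized sparse indicator vectors is taken from Larsen and Nelson (2017).

Index $Nq^dR$ of the $p$ coordinates by $u=(g,x,i)$, where $g\le N$ is a block, $x$ is a word and $i\le R$. A *configuration* $\omega$ assigns a label $h^u$ to each $u$, and so consists of $D=Nq^dRdk$ symbols. Write $f_u=f(x,h^u)$ and define
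$$X_u=\big\langle a\beta(x)+\tfrac12f_u,\ \xi_g\big\rangle+\sqrt{\tfrac34-a^2}\;\zeta_u,\tag{5}$$
where the vectors $\xi_g$ and scalars $\zeta_u$ are independent standard Gaussians. The remaining coordinates are independent standard normal variables. Let $\Sigma_\omega$ be the covariance matrix of $X$. Under (4) we have $a\le1/2$, so $\Sigma_\omega$ has unit diagonal and smallest eigenvalue at least $1/2$.

For $u=(g,x,i)$ and a word $y$, let $\nu(u,y)$ be the fraction of positions $l$ with $y_l-x_l\in\{h^u_{l1},\dots,h^u_{lk}\}$. We say that $u$ *points to* $y$ if $\nu(u,y)=1$. A configuration is *regular* if the following conditions hold.

**(R1).** For every block $g$ and all opposite words $x,y$, at least $\mu/2$ of the coordinates $(g,x,i)$ point to $y$.

**(R2).** For distinct coordinates $u,v$ in the same block, $\langle f_u,f_v\rangle\le700/k$.

The first lemma turns a difference between exponential moments into a difference between probabilities. It holds for any $\lambda>0$ and $\kappa\in(0,1]$.

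**Lemma 1.** *Let $X$ and $X'$ be centered Gaussian vectors with variances in $(0,1]$. Suppose that their coordinates are partitioned into the same $G$ blocks, each of size at most $m_0$, and that the blocks of each vector are independent. Let $Y_g$ and $Y_g'$ be the block maxima. If*
$$\mathbb Ee^{\lambda Y_g'}\ge e^\kappa\,\mathbb Ee^{\lambda Y_g}\ \text{ for all }g,\qquad G\ge40m_0e^{2\lambda^2}\kappa^{-3},$$
*then the laws of $X$ and $X'$ are at $\Delta_{\max}$-distance at least $\kappa/80$.*

The second lemma is the main step.

**Lemma 2.** *Assume (4). (i) At least half of all configurations are regular. (ii) If regular configurations $\omega$ and $\omega'$ agree in at most $D/128$ symbols, then*
$$\Delta_{\max}\big(\mathcal N(0,\Sigma_\omega),\mathcal N(0,\Sigma_{\omega'})\big)\ge3\varepsilon.$$

The proof uses cubes of words, with two letters allowed in each position. At many vertices of a cube, we select coordinates that point to the opposite vertex under $\omega$, and have little overlap with it under $\omega'$. All correlations between different selected vertices are then larger under $\omega$. Each word lies in many cubes, and this lets the test depend on all the symbols of a label.

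### 3.2 Lower bounds

**Theorem 1.** *Assume (4), and let $n\ge1$. Suppose that an $M$-bit procedure has error at most $\varepsilon$ with probability at least $1/2$ in model (3), for every $\Sigma=\Sigma_\omega$. Then*
$$M\ge c\,\frac{p\log^3p}{\varepsilon^2\log(\varepsilon^{-1}\log p)}.$$

**Example 1** (Least-squares and median regression). Take covariates with law $\mathcal N(0,\Sigma_\omega^{-1})$ and independent standard normal errors. By Lemma 2 of Fang, Xu and Yang (2017), $T_n$ converges in law to $\mathcal N(0,v\Sigma_\omega)$, where $v>0$ does not depend on $\omega$. The family is finite. Hence, for all large $n$, the laws of $T_n$ for the pairs in our Lemma 2(ii) are more than $2\varepsilon$ apart. The proof of Theorem 1 needs nothing else from the model, so its conclusion also holds in these two regressions for all large $n$.

Theorem 1 counts bits and allows any algorithm. If we count copies in (1), stored with infinite precision, a standard testing argument gives the exact order.

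**Theorem 2.** *Let $p\ge p_0$ and $n,B\ge1$. In (1), allow any real array of weights that is independent of the data and whose law does not depend on $\Sigma$. Let $\widehat F$ be any measurable function of the weights and the stored state. In model (3), there is a diagonal $\Sigma$ with entries in $[1/2,1]$ for which the expected error (2) is at least*
$$c\min\Big\{1,\sqrt{\log^3p/B}\Big\}.$$

In both theorems, the hard models form a finite family that does not depend on $n$. The bounds can therefore be compared directly with limits as $n\to\infty$.

### 3.3 Upper bounds

The results of this subsection follow from known tools, and are included to show how sharp the lower bounds are. We return to the original weights and make one assumption.

**(L).** There are vectors $\chi_i=\chi(Z_i)$, with mean zero and covariance $\Sigma>0$, such that
$$T_n=\frac1{\sqrt n}\sum_{i\le n}\chi_i+o_p(1),\qquad\sqrt n(\overline\theta_n^{*,b}-\theta_0)=\frac1{\sqrt n}\sum_{i\le n}W_{i,b}\chi_i+o_p(1).$$

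These are the expansions on which Theorems 1 and 2 of Fang, Xu and Yang (2017) rest. They hold, in particular, in model (3) and in Example 1.

The next lemma is a version of the relative comparison inequalities of Lopes and Masini (2026, Theorem 2.2) and *Intrinsic Geometry* (2026, Proposition 5). For completeness we prove it, using the normal-cone argument of Nazarov (2003) as extended by Fang, Koike, Liu and Zhao (2023).

**Lemma 3.** *Let $p\ge2$, and let $\Gamma,\Gamma'$ be correlation matrices with $|\Gamma'_{ij}-\Gamma_{ij}|\le\delta(1-|\Gamma_{ij}|)$ for $i\ne j$. Let $E$ be a positive diagonal matrix with $|\log E_{jj}|\le\delta$. Then*
$$\Delta_K\big(\mathcal N(0,\Gamma),\mathcal N(0,E\Gamma'E)\big)\le100\,\delta\log p.$$

**Theorem 3.** *Let $p\ge2$, and let $P_n$ be the law of $T_n$.*

*(i) Under (L), $\ \limsup_n\mathbb E\,\Delta_K(\widehat P_n^{\rm G},P_n)\le C\sqrt{\log^3p/B}$.*

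*(ii) Under (L), if $\Sigma$ is diagonal and $B\ge p$, then $\ \liminf_n\mathbb E\,\Delta_K(\widehat P_n^{\rm emp},P_n)\ge c\sqrt{p/B}$.*

*(iii) Let $\mathcal H(p,\varepsilon)$ be the logarithm of the least number of $\Delta_K$-balls of radius $\varepsilon$ that cover all centered Gaussian laws on $\mathbb R^p$ with unit variances. Under (4),*
$$c\,\frac{p\log^3p}{\varepsilon^2\log(\varepsilon^{-1}\log p)}\le\mathcal H(p,\varepsilon)\le C\,\frac{p\log^3p}{\varepsilon^2}.$$

The lower bound in (iii) restates Theorem 1. For the upper bound on memory, suppose that $\Sigma$ has unit diagonal. Run $\lceil C\log^3p/\varepsilon^2\rceil$ copies, and keep the element of an $\varepsilon/4$-cover that is nearest to $\widehat P_n^{\rm G}$. By (i), (iii) and Markov's inequality, this summary has $O(p\log^3p/\varepsilon^2)$ bits and meets the requirement of Theorem 1 for large $n$.

## 4 Discussion

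These results describe how far the online bootstrap can be improved as an estimate of a joint law. Replacing the empirical distribution by a fitted Gaussian law reduces the number of copies from at least order $p/\varepsilon^2$ to order $\log^3p/\varepsilon^2$. No data-independent design of the weights, and no other use of the stored state, improves on this by more than a constant factor. No algorithm of any kind can reduce the exponent of $\log p$ in the memory.

One gap remains. The bounds on bits differ by the factor $\log(\varepsilon^{-1}\log p)$, which has order $\log\log p$ for fixed $\varepsilon$. In our construction it is the cost $\log q$ of one position of a word. We do not know whether it can be removed.

Finally, the constants have not been optimized, and the results concern orders of growth. Theorem 3(i) lets $n$ tend to infinity with $p$ and $B$ fixed. The upper bound in bits refers to the final summary, while the updates use $O(Bp)$ real numbers. The lower bounds concern accuracy over all sets of coordinates at once, and do not apply to one confidence region specified in advance.

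## Appendix

We first collect the published results that are used below.

**Proposition 1.**

(i) (Slepian, 1962.) *If centered Gaussian vectors $X,X'$ have the same variances and $\mathbb EX_uX_v\ge\mathbb EX'_uX'_v$ for all $u,v$, then $\max X$ is stochastically smaller than $\max X'$.*

(ii) (Sudakov; Ledoux and Talagrand, 1991, Theorem 3.18.) *There is an absolute constant $c_0\in(0,1]$ such that $\mathbb E\max_{x\in J}V_x\ge4c_0\sqrt{\log|J|}$ for every finite centered Gaussian family with $\mathbb E(V_x-V_y)^2\ge1/2$ for $x\ne y$.*

(iii) (Plackett, 1954.) *For $X\sim\mathcal N(0,\Gamma)$ with $\Gamma>0$, the derivative of $\mathbb P(X\le t)$ with respect to the off-diagonal entry $\Gamma_{ij}=\Gamma_{ji}$ is the density of $(X_i,X_j)$ at $(t_i,t_j)$, multiplied by*
$$\pi_{ij}=\mathbb P(X_h\le t_h\text{ for all }h\ne i,j\mid X_i=t_i,X_j=t_j).$$

(iv) (Doerr, 2014, Theorem 1.) *For $B\ge p$, the empirical distribution of $B$ independent uniform points in $[0,1]^p$ is at expected Kolmogorov distance at least $c\sqrt{p/B}$ from the uniform law.*

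(v) (Indyk and Wagner, 2022, Theorem 1.2.) *Let $0<\delta<1$. Any $m$ Euclidean points with pairwise distances in $[1,K]$ have a description of $O(\delta^{-2}m\log m+m\log\log K)$ bits from which every distance can be recovered within a factor $1\pm\delta$.*

**Proof of Lemma 1:**

Let $Y$ and $Y'$ be the maxima in a uniformly random block. Their survival functions $S$ and $S'$ are continuous, and
$$\mathbb Ee^{\lambda Y'}\ge e^\kappa\mathbb Ee^{\lambda Y},\qquad\mathbb Ee^{\lambda Y'}\ge1,\qquad\mathbb Ee^{2\lambda Y'}\le m_0e^{2\lambda^2}.$$
Put $\pi_0=\kappa^2/(16m_0e^{2\lambda^2})$ and choose $t_0$ with $S'(t_0)=\pi_0$. By the Cauchy–Schwarz inequality,
$$\int_{t_0}^\infty\lambda e^{\lambda t}S'(t)\,dt\le\mathbb E\big[e^{\lambda Y'};Y'>t_0\big]\le\frac\kappa4\le\frac\kappa4\,\mathbb Ee^{\lambda Y'}.$$
If $S'\le(1+\kappa/4)S$ held on $(-\infty,t_0]$, integration would give
$$(1-\kappa/4)\mathbb Ee^{\lambda Y'}\le(1+\kappa/4)\mathbb Ee^{\lambda Y}.$$
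This is impossible, since $(1+\kappa/4)/(1-\kappa/4)\le1+2\kappa/3<e^\kappa$. Hence some $t$ satisfies $S'(t)\ge\pi_0$ and $S'(t)-S(t)\ge\kappa S'(t)/5$.

Write $\pi_g=\mathbb P(Y_g>t)$ and $\pi'_g=\mathbb P(Y'_g>t)$. Let $\mathcal G$ be the set of blocks with $\pi'_g-\pi_g\ge\kappa\pi_g'/10$. Then
$$\sum_{g\in\mathcal G}\pi'_g\ge\sum_{g\in\mathcal G}(\pi'_g-\pi_g)\ge\Big(\frac\kappa5-\frac\kappa{10}\Big)GS'(t)\ge\frac{\kappa G\pi_0}{10}\ge\frac14.$$
If some $g\in\mathcal G$ has $\pi'_g\ge1/4$, that block alone gives distance at least $\kappa/40$. Otherwise, choose a subset of $\mathcal G$ on which $\sum\pi'_g\in[1/4,1/2]$. With sums and products over this subset,
$$\prod(1-\pi_g)-\prod(1-\pi'_g)\ge\prod(1-\pi'_g)\sum(\pi'_g-\pi_g)\ge\frac12\cdot\frac\kappa{40}.$$
By independence, the left side is the difference between the two values of $F(I,t)$, where $I$ is the union of the chosen blocks. $\Box$

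**Proof of Lemma 2:**

We first record the consequences of (4), for $c_*$ small and $p_0$ large. We have $d\ge16$, $d\ge\ell/(224\ell_2)$, $a\le1/2$ and $\kappa\le1$. Since $a\lambda^2=c_0^3\sqrt{d\ell}/1600$, we also have
$$k\asymp d\ell/\varepsilon^2,\qquad \ell/\varepsilon\le k\le(\ell/\varepsilon)^2,\qquad q\le(\ell/\varepsilon)^7.$$
Therefore
$$p^{1/224}\le k^d\le q^d\le p^{1/16},\qquad\mu\ge p^{3/16},\qquad N\ge p^{2/3},\qquad Nq^dR\ge p/2.\tag{A.1}$$
Put $\delta=a/\sqrt k$ and $\eta=175/k$. The quantity $a\sqrt k\asymp d/\varepsilon$ exceeds any prescribed constant when $c_*$ is small. Since $\delta/a^2=1/(a\sqrt k)$ and $\eta/\delta=175/(a\sqrt k)$, we obtain
$$\delta\le a^2/2,\qquad\eta\le1/2,\qquad\eta\ell\le\delta\lambda^2/8,\qquad\delta\lambda^2/8\ge\kappa.\tag{A.2}$$
The last inequality follows from the definition of $k$.

(i). Choose all symbols independently and uniformly. Each count in (R1) is binomial with mean $\mu$, and so is below $\mu/2$ with probability at most $e^{-\mu/8}$. There are at most $p^2$ such counts.

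For (R2), condition on $h^u$. Then $dk\langle f_u,f_v\rangle$ is a sum of independent Bernoulli variables, one for each symbol of $h^v$. Each of the $dk$ basis vectors in $f_u$ occurs in $f_v$ with probability at most $1/r$. The mean is thus at most $dk/r=d/k$. By Chernoff's bound, the sum exceeds $700d$ with probability at most
$$\{e/(700k)\}^{700d}\le k^{-700d}\le p^{-3}.$$
A union bound proves (i).

(ii). Primes refer to $\omega'$, and "points to" always refers to $\omega$.

*Step 1: selecting a cube.* Consider triples $(g,x,y)$ with $x$ and $y$ opposite. Call a triple *good* if at least $\mu/4$ coordinates $u=(g,x,i)$ point to $y$ and satisfy $\nu'(u,y)\le1/8$.

A coordinate $u$ points to exactly $k^d$ words, given by $y_l=x_l+h^u_{lj_l}$ for $(j_1,\dots,j_d)\in\{1,\dots,k\}^d$. The number of pairs $(u,y)$ in which $u$ points to $y$ is therefore $Nq^dRk^d$. This is $\mu$ times the number of triples. Because the sets $A_j$ are disjoint, such a pair satisfies
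$$\nu'(u,y)=\frac1d\,\#\{l:h'^{\,u}_{lj_l}=h^u_{lj_l}\}.$$
The average of $\nu'(u,y)$ over these pairs is thus the fraction of agreeing symbols, which is at most $1/128$. By Markov's inequality, at most $1/16$ of the pairs have $\nu'(u,y)>1/8$. By (R1), each triple that is not good accounts for at least $\mu/4$ of them. Hence at least $3/4$ of all triples are good. It follows that in at least $N/2$ blocks, at least half of the triples are good. Fix such a block $g$.

Take a set $\mathcal C\subset\{0,1\}^d$ with $|\mathcal C|\ge e^{d/8}$ and pairwise Hamming distances at least $d/4$. Greedy selection produces one, since a ball of radius $d/4$ has relative size at most $e^{-d/8}$ by Hoeffding's inequality. Independently for each $l$, choose a uniform ordered pair $(z_l(0),z_l(1))$ of distinct elements of $\mathbb Z_q$. For each $\sigma\in\mathcal C$, the words
$$x=(z_l(\sigma_l))_{l\le d},\qquad\bar x=(z_l(1-\sigma_l))_{l\le d}$$
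form a uniform opposite pair. Some choice of the $z_l$ therefore makes at least half of the triples $(g,x,\bar x)$ good.

Let $J$ be the set of words $x$ in these good triples. They lie in one cube, and
$$e^{d/16}\le|J|\le2^d,\qquad\rho(x,y)\ge1/4\quad\text{for distinct }x,y\in J.$$
Set $V_x=\langle\beta(x),\xi\rangle$ for a standard Gaussian vector $\xi$. Since $\mathbb E(V_x-V_y)^2=2\rho(x,y)$, Proposition 1(ii) gives
$$w:=\mathbb E\max_{x\in J}V_x\ge c_0\sqrt d=4\lambda a.\tag{A.3}$$

*Step 2: choosing the number of coordinates at each vertex.* For independent standard normal variables $\zeta_i$, define
$$\psi(m)=\log\mathbb E\exp\Big(\lambda\sqrt{1-a^2}\max_{i\le m}\zeta_i\Big).$$
This function is non-negative and non-decreasing. For $m\le p$, Jensen's inequality with exponent $t=\sqrt{2\ell}/\lambda\ge1$ gives
$$\psi(m)\le t^{-1}\big(\log m+t^2\lambda^2/2\big)\le\lambda\sqrt{2\ell}.$$
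Let $K=\lfloor\ell/(8d)\rfloor$, so that $K\ge\ell/(16d)$ and $2^{dK}\le p^{1/8}$. By the pigeonhole principle, some $m=2^{dj}$ with $0\le j<K$ satisfies
$$\psi(2^dm)-\psi(m)\le\frac{\lambda\sqrt{2\ell}}K\le\frac{25\lambda d}{\sqrt\ell}\le\frac{\lambda aw}4.\tag{A.4}$$
Moreover, $m|J|\le p^{1/8}\le\mu/4$. For each $x\in J$, we can therefore select $m$ coordinates $u=(g,x,i)$ that point to $\bar x$ and have $\nu'(u,\bar x)\le1/8$.

*Step 3: comparing covariances.* Let $u\ne v$ be selected coordinates with words $x,y$, and write $\rho=\rho(x,y)$. By (5),
$$(\Sigma_\omega)_{uv}=a^2(1-\rho)+\frac\delta2\{\nu(u,y)+\nu(v,x)\}+\frac14\langle f_u,f_v\rangle,$$
and the same formula holds with primes. By (R2), the last term lies in $[0,\eta]$ in both cases.

At every position, $y$ agrees with either $x$ or $\bar x$. Since no symbol is zero, $\nu(u,y)=\rho$. Also $\nu'(u,y)\le\rho/2$. Indeed, this quantity vanishes if $y=x$, and otherwise it is at most $\nu'(u,\bar x)\le1/8\le\rho/2$. The same statements hold for $(v,x)$. With $s_1=\sqrt{a^2-\delta}$ and $s_2=\sqrt{a^2-\delta/2}$, we conclude that
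$$(\Sigma_\omega)_{uv}\ge a^2-s_1^2\rho,\qquad(\Sigma_{\omega'})_{uv}\le a^2-s_2^2\rho+\eta.\tag{A.5}$$

For $0\le s\le a$, introduce the two-level field, similar to those of Derrida (1985),
$$Q^s_{x,i}=sV_x+\sqrt{a^2-s^2}\,\zeta_0+\sqrt{1-a^2}\,\zeta_{x,i},\qquad x\in J,\ i\le m.$$
Here the $\zeta$'s are independent standard normal variables, independent of $V$. The field has unit variances and off-diagonal covariances $a^2-s^2\rho\le1/4$. Put
$$\Lambda(s,t)=\log\mathbb E\exp(t\max Q^s).$$
Let $Y_g$ and $Y'_g$ be the maxima of the selected coordinates under $\omega$ and $\omega'$. By (A.5) and Proposition 1(i),
$$\log\mathbb Ee^{\lambda Y_g}\le\Lambda(s_1,\lambda).\tag{A.6}$$

For $\omega'$, compare with $\sqrt{1-2\eta}\,Q^{s_2}+\sqrt{2\eta}\,\zeta'$, where $\zeta'$ is one further independent standard normal variable. Proposition 1(i) applies because $z+\eta\le(1-2\eta)z+2\eta$ for $z\le1/2$. It gives
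$$\log\mathbb Ee^{\lambda Y_g'}\ge\Lambda\big(s_2,\lambda\sqrt{1-2\eta}\big).$$
The function $\Lambda(s_2,\cdot)$ is convex and non-negative on $[0,\infty)$, and $\Lambda(s_2,2\lambda)\le\log(m|J|)+2\lambda^2\le\ell/2$. Its slope on $[0,\lambda]$ is thus at most $\ell/(2\lambda)$. Since $1-\sqrt{1-2\eta}\le2\eta$,
$$\log\mathbb Ee^{\lambda Y'_g}\ge\Lambda(s_2,\lambda)-\eta\ell.\tag{A.7}$$

*Step 4: a strict gain.* Write $\Lambda(s,\lambda)=H(s)+\lambda^2(a^2-s^2)/2$, where
$$H(s)=\log\mathbb E\exp\Big\{\lambda\max_{x,i}\big(sV_x+\sqrt{1-a^2}\,\zeta_{x,i}\big)\Big\}.$$
The maximum is convex in $s$, so $H$ is convex by Hölder's inequality. Using (A.4) and $s_1\ge a/2$,
$$H(0)=\psi(m|J|)\le\psi(m)+\lambda s_1w/2.$$
On the other hand, restrict the maximum to the word that maximizes $V_x$. Independence and Jensen's inequality give
$$H(s_1)\ge\psi(m)+\lambda s_1w.$$
By convexity, the slope of $H$ on $[s_1,s_2]$ is at least $\lambda w/2$. Now $s_2^2-s_1^2=\delta/2$ and $s_2-s_1\ge\delta/(4a)$. By (A.3),
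$$\Lambda(s_2,\lambda)-\Lambda(s_1,\lambda)\ge\frac\delta{4a}\cdot\frac{\lambda w}2-\frac{\delta\lambda^2}4\ge\frac{\delta\lambda^2}4.$$
Together with (A.2), (A.6) and (A.7), this proves $\mathbb Ee^{\lambda Y_g'}\ge e^\kappa\mathbb Ee^{\lambda Y_g}$.

This inequality holds in at least $p^{2/3}/2$ independent blocks, each with at most $p^{1/8}$ selected coordinates. Also $e^{2\lambda^2}\le p^{1/8}$ and $\kappa^{-3}\le p^{3c_*}$. For $c_*\le1/10$ and large $p$, Lemma 1 applies and gives distance at least $\kappa/80=3\varepsilon$. $\Box$

**Proof of Theorem 1:**

Draw $\omega$ uniformly from the regular configurations. By Lemma 2(i), there are at least $r^D/2$ of them. Condition on the shared randomness. The procedure can then return at most $2^M$ different functions $\widehat F$.

If one function has error at most $\varepsilon$ for two regular configurations, then these agree in more than $D/128$ symbols, by Lemma 2(ii) and the triangle inequality. At most $2^Dr^{127D/128}$ configurations agree with a given one to this extent. The overall probability of success therefore satisfies
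$$\frac12\le\frac{2^M\,2^D\,r^{127D/128}}{r^D/2}.$$
Thus $M\ge D(\log_2r/128-1)-2$. Since $r=k^2$ and $k\ge\ell/\varepsilon$ is large, this gives $M\ge cD\log k$. By (A.1), $D\ge pdk/2$ and $d\log k\ge\ell/224$. Hence
$$M\ge cp\ell k\ge\frac{cp\ell^2d}{\varepsilon^2}\ge\frac{cp\ell^3}{\varepsilon^2\ell_2}.\qquad\Box$$

**Proof of Theorem 2:**

Put $\ell=\log p$ and $m=2B+2$, and condition on the weights. Each stored vector is a linear combination of $Z_1,\dots,Z_n$ with known scalar coefficients. Take an orthonormal basis for the span of the coefficient vectors. This shows that the stored state is a function of at most $m$ independent $\mathcal N(0,\Sigma)$ vectors.

Let $G=\lfloor\sqrt p\rfloor$ and $\delta=\min\{\sqrt{\ell/(10m)},1/\ell\}$. Form $G$ disjoint groups of $G$ coordinates. For $z\in\{1,\dots,G\}^G$, let $\Sigma^z$ be diagonal, with entry $1-\delta$ at coordinate $z_g$ of each group $g$, and entry one elsewhere. Greedy selection gives a set $\mathcal Z$ with pairwise Hamming distances at least $G/2$ and
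$$|\mathcal Z|\ge G^G/(2^GG^{G/2})\ge e^{G\ell/5}.$$
The Kullback–Leibler divergence of $\mathcal N(0,\Sigma^z)^{\otimes m}$ from $\mathcal N(0,I)^{\otimes m}$ is at most $mG\delta^2/2\le G\ell/20$. By Fano's inequality, every estimator of a uniform $z\in\mathcal Z$ is wrong with probability at least $1/2$.

For distinct $z,z'\in\mathcal Z$, there is a set $I$ of $G_0=\lceil G/2\rceil$ coordinates with variance $1-\delta$ under $z$ and variance one under $z'$. Let $\overline\Phi$ be the standard normal tail function, and choose $t$ with $\overline\Phi(t)=1/G_0$. For large $p$, we have $t^2\ge\ell/2$. Since $e^{t^2/2}\overline\Phi(t)$ is decreasing,
$$\overline\Phi\big(t/\sqrt{1-\delta}\big)\le e^{-\delta\ell/4}/G_0\le(1-\delta\ell/8)/G_0.$$
The two values of $F(I,t)$ thus differ by at least $(1-1/G_0)^{G_0-1}\delta\ell/8\ge\delta\ell/(8e)$.

Estimate $z$ by the model whose law of $T_n$ is nearest to $\widehat F$. Whenever this estimate is wrong, the error (2) is at least $\delta\ell/(16e)$. The expected error, averaged over $\mathcal Z$, is therefore at least $\delta\ell/(32e)$. This proves the theorem. $\Box$

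**Proof of Lemma 3:**

We may assume $\delta\le1/2$. We may also assume that $\Gamma$ and $\Gamma'$ are positive definite. Indeed, replacing them by $(1-\tau)\Gamma+\tau I$ and $(1-\tau)\Gamma'+\tau I$ preserves the hypothesis, and the distribution functions converge as $\tau\to0$. Put $A=2\sqrt{\log p}$ and fix $t\in\mathbb R^p$.

Write $\Gamma(s)=(1-s)\Gamma+s\Gamma'$ as the Gram matrix of unit vectors $v_j$, with angles $\vartheta_{ij}$. Then
$$|\Gamma'_{ij}-\Gamma_{ij}|\le2\delta(1-|\Gamma_{ij}(s)|)\le2\delta\sin^2\vartheta_{ij}.$$
Let $x_{ij}$ be the point in the span of $v_i,v_j$ whose inner products with these vectors are $t_i,t_j$. The density in Proposition 1(iii) equals $e^{-\|x_{ij}\|^2/2}/(2\pi\sin\vartheta_{ij})$. The derivative of the distribution function in $s$ is therefore at most $2\delta\sum_{i<j}b_{ij}$ in absolute value, where
$$b_{ij}=\vartheta_{ij}\pi_{ij}e^{-\|x_{ij}\|^2/2}/(2\pi).$$

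Consider the polyhedron $\{y:\langle v_j,y\rangle\le t_j\text{ for all }j\}$. Let $C_{ij}$ be the set of points $y+a_1v_i+a_2v_j$, where $a_1,a_2>0$ and $y$ is a point of the polyhedron with active constraints exactly $i,j$. Such a point has nearest point $y$ in the polyhedron, so the sets $C_{ij}$ are disjoint. If $\|x_{ij}\|\le A$, polar coordinates show that the standard Gaussian measure of $C_{ij}$ is at least
$$b_{ij}\int_0^{1/A}e^{-Az-z^2/2}z\,dz\ge b_{ij}/(9A^2).$$
Every other pair has $b_{ij}\le p^{-2}/2$. Hence $\sum b_{ij}\le9A^2+1/4\le37\log p$. Changing $\Gamma$ to $\Gamma'$ thus changes the distribution function by at most $74\delta\log p$.

For the scales, keep $\Gamma'$ and move the thresholds along $t_j(s)=t_jE_{jj}^{-s}$. The derivative in $s$ is at most $\delta\sum_j|t_j(s)|\phi(t_j(s))\pi_j$ in absolute value. Here $\phi$ is the standard normal density, and $\pi_j$ is the conditional probability of the other constraints given $X_j=t_j(s)$. The same disjointness argument, with one active constraint, gives $\sum_j\pi_j\overline\Phi(t_j(s))\le1$. For $|z|\le A$ we have $\overline\Phi(z)\ge\phi(z)/(4.5A)$. The derivative is therefore at most
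$$\delta\{4.5A^2+pA\phi(A)\}\le19\delta\log p.$$
Adding the two bounds completes the proof. $\Box$

**Proof of Theorem 3:**

By (L) and the central limit theorem, $(T_n,U_{n,1},\dots,U_{n,B})$ converges in law to $B+1$ independent $\mathcal N(0,\Sigma)$ vectors. Weak convergence to a law with continuous marginals implies convergence in $\Delta_K$. In particular, $\Delta_K(P_n,\mathcal N(0,\Sigma))\to0$. The distance of either estimate from $\mathcal N(0,\Sigma)$ is a bounded and almost everywhere continuous function of the $U_{n,b}$. In (i) and (ii), we may therefore take these vectors to be i.i.d. Gaussian. By rescaling, we may assume that $\Sigma$ has unit diagonal.

(i). We may assume $B\ge\log p$, since otherwise the bound is trivial. Let $\widehat\Sigma$ be the covariance of $\widehat P_n^{\rm G}$, with standard deviations $\widehat\sigma_j$ and correlations $\widehat\Gamma_{ij}$. Let $\eta$ be the least number such that
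$$(1-\eta)z^{\mathsf T}\Sigma z\le z^{\mathsf T}\widehat\Sigma z\le(1+\eta)z^{\mathsf T}\Sigma z$$
for all $z$ with at most two nonzero entries. Whiten each pair of coordinates, and apply Bernstein's inequality to the entries of its $2\times2$ sample covariance. A union bound gives $\mathbb E\eta\le C\sqrt{\log p/B}$.

Suppose that $\eta\le1/5$. Use the left inequality at $(1/\widehat\sigma_i,\pm1/\widehat\sigma_j)$ and the right inequality at $(1,\pm1)$. Together with $z_1^2+z_2^2\ge2|z_1z_2|$ and $|\widehat\sigma_j^2-1|\le\eta$, these give
$$\frac{1-\eta}{1+\eta}\le\frac{1\pm\widehat\Gamma_{ij}}{1\pm\Sigma_{ij}}\le\frac{1+\eta}{1-\eta}.$$
Lemma 3 applies with $\delta=5\eta/2$, and bounds the distance by $250\eta\log p$. This bound is trivial when $\eta>1/5$. Taking expectations proves (i).

(ii). Apply the standard normal distribution function to each coordinate, and use Proposition 1(iv).

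(iii). A cover by at most $2^M$ balls yields an $M$-bit procedure in model (3), because the first map may know $\Sigma$ and the factor $v_n$ is known. The lower bound thus follows from Theorem 1.

For the upper bound, replace a correlation matrix $\Gamma$ by $\Gamma^\tau=(1-\tau)\Gamma+\tau I$, with $\tau=(\varepsilon/p)^2$. Couple $X\sim\mathcal N(0,\Gamma)$ with $\sqrt{1-\tau}\,X+\sqrt\tau\,\zeta$, where $\zeta$ is an independent standard Gaussian vector. Each coordinate crosses a given threshold with probability at most $C\sqrt\tau$, so the two laws are within $C\varepsilon$.

Write $\Gamma^\tau$ as the Gram matrix of unit vectors $v_j$. The $2p$ points $\pm v_j$ have pairwise distances in $[\sqrt{2\tau},2]$. Proposition 1(v), with $\delta=\varepsilon/\log p$, describes them with $O(p\log^3p/\varepsilon^2)$ bits. If two matrices have the same description, their numbers $1\pm\Gamma^\tau_{ij}$ agree within a factor $1+C\delta$. By Lemma 3, the corresponding laws are within $C\varepsilon$. Choosing one matrix for each description, and dividing $\varepsilon$ by a constant, gives the required cover. $\Box$
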